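# On What Additive Conditional Independence Reveals About a Markov Random Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive conditional independence (ACI) defines a nonparametric graph that can be estimated with one-dimensional kernels. Its relation to the conditional independence graph has been understood only for Gaussian copulas and special discrete models. We show that this relation is governed by the blocks, or 2-connected components, of the graph. First, for every pairwise Markov field with bounded potentials, the two graphs have the same blocks. Second, we characterize the additive covariance operators that fields on a given graph can approximate in operator norm. On a 2-connected graph there is no restriction, so that every graph is the thresholded ACI graph of a field on a single cycle. Third, under a dimension-free condition of weak dependence, two graphs occur as the conditional independence graph and the thresholded ACI graph of a pairwise field if and only if their intersection has the same blocks as their union. For decomposable models we list the possible ACI graphs exactly.

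**Key words and phrases:** Additive conditional independence; additive precision operator; copula; cut vertex; Dobrushin condition; Markov random field; maximal correlation.

## 1 Introduction

The conditional independence (CI) graph $G$ of a random vector $X=(X^1,\dots,X^p)$ omits the edge $ij$ when

$$X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}. \tag{1}$$

Without a parametric model, checking (1) involves regression on $p-2$ variables. Li, Chun, and Zhao (2014) replaced that regression by an additive one. The resulting relation, additive conditional independence, is a semigraphoid. Its graph $H$ omits $ij$ when

$$\Theta_{ij}=0, \tag{2}$$

where $\Theta$ is the additive precision operator, and $H$ is estimated by thresholding operator norms. The idea has since been extended to partial correlation operators (Lee, Li, and Zhao, 2016), functional data (Li and Solea, 2018), causal networks (Lee, Liu, Li, and Zhao, 2020), and discrete data (Tao, Li, and Xue, 2024).

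To interpret these methods one needs to know what $H$ says about $G$. For Gaussian copulas, Li, Chun, and Zhao proved that $G\subseteq H$ and gave numerical evidence that the two nearly agree. For discrete models, Loh and Wainwright (2013) proved that $H\subseteq G$ when $G$ has a junction tree with singleton separators. Tao, Li, and Xue (2024) proved that (1) and (2) are equivalent in a symmetric Ising model when $i$ has at most two neighbors other than $j$. All of these are sufficient conditions for agreement within a particular family.

We give necessary and sufficient conditions in nonparametric families. Let $\overline G$ be the graph obtained by completing every block of $G$. For densities bounded above and away from zero, our main results are as follows.

1. Every pairwise field satisfies $\overline H=\overline G$, however strong its interactions are.
2. An additive covariance operator can be approximated in operator norm by fields on $G$ if and only if its ACI graph is contained in $\overline G$. The approximating fields can be pairwise, with arbitrarily strong conditional dependence on every edge of $G$.
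3. For weakly dependent pairwise fields of any dimension, $H$ can be the thresholded ACI graph of a field with CI graph $G$ if and only if $G\cup H\subseteq\overline{G\cap H}$.

The proofs draw on several earlier ideas. The first result uses the relative entropy argument familiar from maximum entropy fitting (Csiszár, 1975). The second hides information in fine digits, as in Shah and Peters (2020). The new difficulty is that it must be hidden from every one-dimensional regression, including nonsmooth ones. For this we combine translates of a fixed configuration (Ruzsa and Szemerédi, 1978; Alon, 2002) with random Cayley graphs (Alon and Roichman, 1994). Two-connectivity plays related roles in private computation (Bläser et al., 2006) and in the diagram expansion of the direct correlation function of a fluid (Morita and Hiroike, 1961).

Section 2 fixes notation, and sections 3, 4, and 5 present the three results. Section 6 treats decomposable graphs, and section 7 states what remains open. The proofs are collected in the Appendix.

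## 2 Two graphs and their blocks

Let $\Gamma=\{1,\dots,p\}$, and identify a graph on $\Gamma$ with its edge set. Each $X^i$ is real or finite valued, with law $P_i$.

**Definition 1.** The vector $X$ is *regular* if it has a density $c$ with respect to $P_1\times\dots\times P_p$ that is bounded above and away from zero. It is a *pairwise field* if

$$\log c(x)=\sum_i\phi_i(x^i)+\sum_{i<j}\phi_{ij}(x^i,x^j) \tag{3}$$

for bounded measurable functions $\phi_i,\phi_{ij}$.

We always take $\phi_{ij}$ to be *centered*, meaning that it has mean zero in each argument under the corresponding marginal. It is then unique, and $ij\in G$ if and only if $\phi_{ij}\ne0$. We write $c_S$ for the marginal density of $X^S$, so that $c_i=1$.

Let $\mathcal A_i$ be the space of mean-zero functions in $L_2(P_i)$, and let $\mathcal A_S=\sum_{i\in S}\mathcal A_i$. The relation $X^A\perp\!\!\!\perp_{\rm A}X^B\mid X^C$ means that $\mathcal A_A$ and $\mathcal A_B$ are orthogonal after their projections on $\mathcal A_C$ are removed.

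The additive covariance operator $\Upsilon=\{\Sigma_{ij}\}$ acts on $\bigoplus_i\mathcal A_i$ and is defined by $\langle f,\Sigma_{ij}g\rangle=E[f(X^i)g(X^j)]$. For regular $X$ we have $\Upsilon\ge(\inf c)I$, so $\Theta=\Upsilon^{-1}$ is bounded. The off-diagonal blocks of both operators are Hilbert–Schmidt, and we identify them with their kernels. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

We use two standard facts about a regular vector and a partition $(A,B,C)$ of $\Gamma$.

- $X^A\perp\!\!\!\perp X^B\mid X^C$ if and only if $G$ has no edge between $A$ and $B$ (Lauritzen, 1996, Chapter 3).
- $X^A\perp\!\!\!\perp_{\rm A}X^B\mid X^C$ if and only if $H$ has no such edge (Li, Chun, and Zhao, 2014, Theorem 6).

**Definition 2.** A *thin cut* of a graph $G$ is a partition $(A,B,C)$ with $|C|\le1$ and no edge between $A$ and $B$. The *block closure* $\overline G$ consists of the pairs that no thin cut separates.

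A block of $G$ is a maximal 2-connected subgraph or a bridge. By Menger's theorem, $ij\in\overline G$ exactly when $i$ and $j$ lie in a common block. Thus $\overline G=G$ for a forest, whereas $\overline G$ is complete for a cycle or a grid.

A finite-valued vector can be converted into a copula, that is, a law on $[0,1]^p$ with uniform marginals. Replace each value of $X^i$ by an interval whose length is its probability, and draw a point uniformly from that interval. This preserves both graphs, the form (3), and conditional mutual information. It adds an identity summand to $\Upsilon$. All our finite constructions therefore also give continuous examples.

One such construction will recur. The *edge model* of a graph $H$ assigns to each edge an independent pair of symmetric signs with correlation $1/2$, and lets $X^i$ consist of the signs located at $i$. In the basis of products of signs, $\Upsilon$ is a direct sum of an identity and one $2\times2$ correlation matrix per edge. Hence $\|\Theta_{ij}\|$ equals $2/3$ for $ij\in H$ and is zero for the other pairs.

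## 3 Agreement at cut vertices

An additive regression on one variable is an ordinary regression. This gives the following inclusion, whose discrete version is essentially due to Loh and Wainwright (2013).

**Proposition 1.** *If $X$ is regular, then every thin cut of $G$ is a thin cut of $H$. Equivalently, $H\subseteq\overline G$.*

The converse fails for three variables that are pairwise independent but jointly dependent. The next theorem shows that it holds for all pairwise fields, without any assumption of faithfulness or genericity.

**Theorem 1.** *Suppose*

1. *$X$ is a pairwise field;*
2. *$(A,B,C)$ is a partition of $\Gamma$ with $|C|\le1$.*

*Then $X^A\perp\!\!\!\perp_{\rm A}X^B\mid X^C$ if and only if $X^A\perp\!\!\!\perp X^B\mid X^C$. Consequently $\overline H=\overline G$.*

The two graphs of a pairwise field therefore have the same connected components, cut vertices, and bridges. If either is a forest, they are equal. In particular, the equality $H=G$ can be certified from $H$ alone when $H$ is a forest.

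## 4 Additive operators of fields on a given graph

We now ask what else $G$ implies about $\Upsilon$. We work with copulas, so that all operators act on the same space. We use the operator norm, which is the norm thresholded by the estimators of Li, Chun, and Zhao. Below, $I(\cdot\,;\cdot\mid\cdot)$ denotes conditional mutual information.

**Theorem 2.** *Let $G$ be a graph and $Q$ a regular copula. The following statements are equivalent:*

1. *the ACI graph of $Q$ is contained in $\overline G$;*
2. *$\Upsilon_Q$ is a norm limit of operators $\Upsilon_P$ of regular copulas $P$ whose CI graphs are contained in $G$;*
3. *for every $\varepsilon>0$ there is a copula $P$, which is a pairwise field with CI graph $G$, such that*

$$\|\Upsilon_P-\Upsilon_Q\|\le\varepsilon,\qquad I_P(X^i;X^j\mid X^{-(i,j)})\ge1/\varepsilon\quad\text{for all } ij\in G.$$

If $G$ is 2-connected, statement 1 holds for every $Q$. Since $\Upsilon_Q$ has a bounded inverse, the approximation extends to $\Theta$ and to all additive conditional covariance operators, which are Schur complements of blocks of $\Upsilon$. Taking $Q$ to be an edge model gives the following.

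**Corollary 1.** *If $H\subseteq\overline G$ and $\varepsilon>0$, there is a pairwise field with CI graph $G$ such that*

$$\|\Theta_{ij}\|\ge\tfrac12\quad(ij\in H),\qquad\|\Theta_{ij}\|\le\varepsilon\quad(ij\notin H,\ i\ne j),$$

*and every edge of $G$ has conditional mutual information at least $1/\varepsilon$.*

By Proposition 1, the condition $H\subseteq\overline G$ is also necessary. For example, a field on a cycle can have the complement of that cycle as its thresholded ACI graph, for every threshold between $\varepsilon$ and $1/2$. The operator $\Upsilon$ remains well conditioned as $\varepsilon\to0$, although the densities become increasingly rough and concentrated.

The construction also shows that conditional independence remains untestable when all one-dimensional regressions are known to any prescribed accuracy.

**Corollary 2.** *Suppose $G$ is 2-connected, $Q$ is a regular copula, and $\varepsilon>0$. Consider the null hypothesis consisting of the pairwise copulas $P$ with CI graph $G$ and $\|\Upsilon_P-\Upsilon_Q\|\le\varepsilon$. At every sample size, every level-$\alpha$ test of this hypothesis has power at most $\alpha$ against $Q$.*

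## 5 Weakly dependent fields

More of $G$ survives when interactions are weak. Define the *width* of a pairwise field by

$$\max_i\sum_{j\ne i}\|\phi_{ij}\|_\infty .$$

Small width is a form of Dobrushin's condition. It restricts neither the dimension nor the degrees, and it requires no smoothness. The next theorem says that, across any partition with at most one conditioning variable, $-\Theta$ is positively correlated with the true interactions.

**Theorem 3.** *There are absolute constants $\gamma_0,\kappa>0$ with the following property. For every pairwise field of width at most $\gamma_0$ and every partition $(A,B,C)$ with $|C|\le1$,*

$$-\sum_{a\in A,\,b\in B}\langle\phi_{ab},\Theta_{ab}\rangle_2\ \ge\ \kappa\sum_{a\in A,\,b\in B}\|\phi_{ab}\|_2^2 . \tag{4}$$

There is no remainder term in (4), so it applies even when the interactions across the partition are far weaker than all the others. We next show that (4) accounts for every restriction on the pair of graphs.

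**Definition 3.** A graph $H$ is an *$\varepsilon$-threshold graph* of a pairwise field with CI graph $G$ if, for some $\tau>0$,

$$\|\phi_{ij}\|_2\ge\tau\ \ (ij\in G),\qquad\|\Theta_{ij}\|_2\ge\tau\ \ (ij\in H),\qquad\|\Theta_{ij}\|_2\le\varepsilon\tau\ \ (ij\notin H,\ i\ne j).$$

The first requirement prevents an edge of $G$ from being missed merely because it is weak. The exact ACI graph is an $\varepsilon$-threshold graph for every $\varepsilon\ge0$, and it is the only one for $\varepsilon=0$.

**Theorem 4.** *Let $0<\gamma\le\gamma_0$ and $0<\varepsilon<\kappa$. For any graphs $G,H$ on $\Gamma$, the following statements are equivalent:*

1. *some pairwise field of width at most $\gamma$ has CI graph $G$ and $\varepsilon$-threshold graph $H$;*
2. *$G\cup H\subseteq\overline{G\cap H}$.*

*The field can be taken finite valued. If $G\subseteq H\subseteq\overline G$, it can be taken to have ACI graph exactly $H$.*

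Under weak dependence, then, the correctly identified edges contain a spanning 2-connected subgraph of each 2-connected block of $G$. In particular, every vertex on a cycle retains at least two of its true neighbors. Subject to this, any pattern of missed and spurious edges within blocks can occur.

Weak dependence cannot be dropped, even for exact zeros.

**Example 1.** Let $(S,T)$ take values in $\{-1,0,1\}^2$. Given $(S,T)=(s,t)$, let $(U,V)\in\{-1,1\}^2$ have probabilities proportional to

$$(1+\theta su)(1+\theta tv)(1+uv/2).$$

Let $r(\theta)$ be the covariance of the residuals of $U$ and $V$ after additive regression on $S,T$. Then $r(0)=1/2$.

Suppose first that $(S,T)$ is uniform on the six points

$$(0,1),\ (0,-1),\ (1,-1),\ (1,0),\ (-1,0),\ (-1,1).$$

The additive functions, including constants, form the orthogonal complement of the alternating sign $\sigma=(1,-1,1,-1,1,-1)$. At $\theta=1$, at least one of $U,V$ is determined by $(S,T)$. Hence $r(1)=E(\sigma U)E(\sigma V)=-1/36$.

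The Gram matrix of the additive regression is nonsingular, so $r(1)$ stays negative for a nearby strictly positive law of $(S,T)$. For that law, $r(\theta)=0$ at some $\theta\in(0,1)$. We obtain a pairwise field whose CI graph contains the path $S,U,V,T$ and whose ACI graph omits $UV$. By Theorem 1, the only other possible edge $ST$ must belong to $G$. Thus $G$ is a four-cycle and $G\cap H$ is a forest.

## 6 Decomposable graphs

When interactions of higher order are allowed and $G$ is decomposable, that is, chordal, the exact ACI graphs can be listed completely.

**Theorem 5.** *Suppose $G$ is decomposable. There is a regular vector with CI graph $G$ and ACI graph $H$ if and only if $H\subseteq\overline G$ and $H$ contains every bridge of $G$.*

Combining our exact statements gives two characterizations that hold for all graphs.

**Corollary 3.**

1. *All regular vectors with CI graph $G$ have ACI graph $G$ if and only if $G$ is a forest.*
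2. *A function of graphs takes the same value on the CI and ACI graphs of every pairwise field if and only if it depends on a graph only through its block closure.*

## 7 Conclusions

For pairwise fields, the additive semigraphoid graph always gives the correct decomposition into blocks. Within a block, reading its edges as conditional dependencies requires further assumptions. In general the thresholded graph can be arbitrary there. Under weak dependence it retains a 2-connected part of the truth, and no more can be guaranteed.

We have not classified the exact zero patterns for all graphs. The zeros in Corollary 1 are approximate, and so are those in Theorem 4 when $G\not\subseteq H$. Theorem 1 shows that some of the former cannot be made exact. Whether $\overline G=\overline H$ suffices for exact realization by a pairwise field remains open.

## Appendix: proofs

### Proof of Proposition 1 and Theorem 1

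Let $(A,B,C)$ be a partition with $|C|\le1$. On mean-zero functions, the projection on $\mathcal A_C$ is $E(\cdot\mid X^C)$. Thus $X^A\perp\!\!\!\perp_{\rm A}X^B\mid X^C$ means that, for all $a\in A$ and $b\in B$,

$$\Sigma_{ab}=\Sigma_{av}\Sigma_{vb}\ \text{ if } C=\{v\},\qquad\Sigma_{ab}=0\ \text{ if } C=\emptyset. \tag{5}$$

Let $c^0=c_{A\cup C}\,c_{B\cup C}$. This is a density with the same marginals as $c$ on $A\cup C$ and on $B\cup C$. Relation (5) says that it also has the same marginal as $c$ on every pair $(a,b)$. Conditional independence says that $c=c^0$, and so implies (5). This proves Proposition 1.

Now suppose that (3) and (5) hold. Then $\log(c/c^0)$ is a sum of a function of $x^{A\cup C}$, a function of $x^{B\cup C}$, and functions of pairs $(x^a,x^b)$. Each is bounded and has the same integral under $c$ and $c^0$. Hence

$$\int(c-c^0)\log(c/c^0)\,dP_1\cdots dP_p=0.$$

The integrand is positive wherever $c\ne c^0$, so $c=c^0$ almost everywhere. It follows that $G$ and $H$ have the same thin cuts, and hence the same block closure. ∎

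### Proof of Theorem 2

We first construct configurations that every edge can identify, but that leave little trace in one-dimensional regressions.

Let $F$ be a single edge or a 2-connected graph, with vertex set $V$, and let $\mathcal Y$ be a finite set. Put $\mathbb K=\mathbb Z_2^n$ and $m=n^2$. For each *word* $w\in\mathcal Y\times\{1,\dots,m\}$, draw $g^w\in\mathbb K^V$ independently and uniformly. Let

$$S_w=\{(g_i^w+\omega)_{i\in V}:\omega\in\mathbb K\}.$$

To *encode* $y\in\mathcal Y$, draw $k$ uniformly from $\{1,\dots,m\}$ and then $R$ uniformly from $S_{(y,k)}$. Each $R^i$ is uniform on $\mathbb K$.

**Lemma 1.** *Fix $\delta>0$. With probability tending to one as $n\to\infty$, the vectors $g^w$ have the following properties.*

1. *For each edge $ij$ of $F$, the values $g_i^w+g_j^w$ are distinct for distinct words.*
2. *Suppose $r\in\mathbb K^V$, and each edge $ij$ has a word $w(ij)$ with $r_i+r_j=g_i^{w(ij)}+g_j^{w(ij)}$. Then all these words equal a single word $w$, and $r\in S_w$.*
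3. *In the encoding of any $y$, the maximal correlation of $R^i$ and $R^j$ is at most $\delta$ for all $i\ne j$.*

*Proof.* Let $M=m|\mathcal Y|$ be the number of words. Property 1 fails with probability $O(M^22^{-n})$.

Suppose the words in property 2 are not all equal. Then two edges meeting at some vertex $v$ have different words. Since $F-v$ is connected, these edges lie on a simple cycle. Summing around the cycle gives

$$\sum_{ij\in\text{cycle}}\big(g_i^{w(ij)}+g_j^{w(ij)}\big)=0.$$

The two terms at $v$ are distinct independent variables, each occurring once. For a fixed cycle and fixed words, the equation therefore has probability $2^{-n}$. There are $O(M^{|V|})$ choices, so with probability tending to one none of these equations holds. When all words equal $w$, connectedness makes $r_i+g_i^w$ constant in $i$, and so $r\in S_w$.

The characters of $\mathbb K$ diagonalize the conditional expectation operator of $(R^i,R^j)$. Their maximal correlation is therefore

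$$\max_{\chi\ne1}\Big|\frac1m\sum_{k=1}^m\chi\big(g_i^{(y,k)}+g_j^{(y,k)}\big)\Big|.$$

For each $\chi\ne1$ the summands are independent symmetric signs. By Hoeffding's inequality, property 3 fails with probability $O(2^ne^{-m\delta^2/2})$, which tends to zero. ∎

We turn to the theorem. The implication $3\Rightarrow2$ is immediate.

$2\Rightarrow1$. Relation (5) holds under each $P$ for every thin cut of $G$, and it is preserved by norm limits. So every thin cut of $G$ is a thin cut of the ACI graph of $Q$.

$1\Rightarrow3$. We proceed in four steps.

*Step 1: reduction to a finite target.* Let $q_F$ be the marginal density of $Q$ on a block $F$ of $G$. The blocks are joined in a forest at cut vertices. Hence $\prod_Fq_F$ is a copula density with block marginals $q_F$, and it is Markov at each cut vertex.

This density has the same operator $\Upsilon$ as $Q$. Indeed, if $v_1,\dots,v_h$ are the successive cut vertices separating $i$ from $j$, then (5) gives

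$$\Sigma_{ij}=\Sigma_{iv_1}\Sigma_{v_1v_2}\cdots\Sigma_{v_hj}$$

under both laws, and each factor involves a single block. Between different components of $G$ both operators vanish.

Replace each $q_F$ by its cell averages $\tilde q_F$ on a common dyadic grid. The product $\prod_F\tilde q_F$ is the density of a copula $\tilde Q$, and it converges boundedly almost everywhere as the grid is refined. Bivariate densities therefore converge in $L_2$. Fix a grid with $\|\Upsilon_{\tilde Q}-\Upsilon_Q\|\le\varepsilon/3$, and let $Y$ be the vector of cell indices under $\tilde Q$.

*Step 2: encoding.* Put $\delta=\varepsilon/(3p)$. For each block $F$, apply Lemma 1 with $\mathcal Y$ the range of $Y^F$. Given $Y$, encode the vectors $Y^F$ independently. In addition, apply the lemma to each single edge of $G$ with $|\mathcal Y|=1$, and draw an independent encoding on that edge. Let $R^i$ collect all the group-valued coordinates located at $i$, and put $X^i=(Y^i,R^i)$.

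Given $Y$, each $R^i$ is uniform. Moreover, $(R^i,R^j)$ has conditional maximal correlation at most $\delta$, because its conditional expectation operator is a tensor product of those of the separate encodings. Write $\bar f(y)$ for the average of $f(y,r)$ over $r$. Conditioning on $Y$ and using the Cauchy–Schwarz inequality gives

$$\big|E[f(X^i)g(X^j)]-E[\bar f(Y^i)\bar g(Y^j)]\big|\le\delta\,(Ef^2)^{1/2}(Eg^2)^{1/2}. \tag{6}$$

Convert $X$ into a copula by letting $R^i$ select one of a set of equal subintervals of the cell $Y^i$. By (6), its operator is within $p\delta=\varepsilon/3$ of $\Upsilon_{\tilde Q}$.

Conditional mutual information is additive over independent components. The extra encoding on an edge $ij$ therefore gives

$$I(X^i;X^j\mid X^{-(i,j)})\ge\log(2^n/m),$$

which exceeds $2/\varepsilon$ for large $n$.

*Step 3: factorization.* By property 1, the sets $S_w$ within each encoding are disjoint. Hence the probability mass function of $X$ is proportional to a product of edge factors from the extra encodings and block factors

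$$\tilde q_F(y^F)\,1\Big\{r\in\bigcup_kS_{(y^F,k)}\Big\}. \tag{7}$$

Here $r$ denotes the coordinates of the encoding for $F$.

For an edge $ij$ of $F$, let $\psi_{ij}(x^i,x^j)=1$ if there is a word $w=(z,k)$ with

$$r_i+r_j=g_i^w+g_j^w,\qquad z^i=y^i,\qquad z^j=y^j,$$

and let $\psi_{ij}=0$ otherwise. By property 1 this word is unique. On one chosen edge of $F$, multiply $\psi_{ij}$ by $\tilde q_F(z)$. By property 2, the product of the $\psi_{ij}$ over $F$ equals (7). Thus the law of $X$ is a product of nonnegative factors on the edges of $G$.

*Step 4: positivity.* Add $\eta>0$ to every edge factor and normalize. The result is a pairwise field whose CI graph is contained in $G$. As $\eta\to0$, its probabilities converge on a fixed finite set. Its conditional mutual informations therefore converge, and the associated copula densities converge boundedly almost everywhere. For small $\eta$, both inequalities in statement 3 hold. The second forces the CI graph to equal $G$. ∎

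### Proof of Corollary 2

Let the sample size be $N$. In the preceding proof there is only one block, so $\tilde Q$ can be taken arbitrarily close to $Q$ in total variation.

Average the law of $N$ observations from Step 2 over the random vectors $g^w$. With probability at least $1-(|G|+1)N^2/m$, no encoding uses the same index $k$ twice. On that event, all the group-valued coordinates are independent, uniform, and independent of the cell indices. The averaged law therefore converges in total variation to that of $N$ observations from $\tilde Q$.

The probability that the conclusions of Lemma 1 fail tends to zero, and Step 4 changes the law arbitrarily little. Hence the law of a sample from $Q$ is a total variation limit of mixtures of null laws. Under every such mixture, the rejection probability is at most $\alpha$. ∎

### Proof of Theorem 3

We use two published results. Suppose that changing $x^k$ changes the conditional law of $X^i$ given $X^{-i}$ by at most $M_{ik}$ in total variation. Suppose also that the row sums of $M$ are at most $r<1$.

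- *Dobrushin's comparison theorem* (Dobrushin, 1970; Föllmer, 1982). If a bounded function $F$ has oscillation at most $\delta_k$ in coordinate $k$, then $E(F\mid X^j=x)$ has oscillation at most $\sum_k\delta_k[(I-M)^{-1}]_{kj}$ in $x$.
- *The Poincaré inequality* (Wu, 2006). For square-integrable $F$, we have $(1-r)\operatorname{var}F\le\sum_iE\operatorname{var}(F\mid X^{-i})$.

**Lemma 2.** *Let $\nu$ have density proportional to $\exp(\sum u_i+\sum u_{ij})$ with respect to a product probability measure. Suppose the potentials are bounded, not necessarily centered, and $\max_i\sum_j\|u_{ij}\|_\infty\le\gamma\le1/32$. Then, under $\nu$,*

1. *$\sum_{j\ne i}\|d\nu_{ij}/d(\nu_i\times\nu_j)-1\|_\infty\le16\gamma$ for every $i$;*
2. *$\big|\operatorname{var}\sum_if_i(X^i)-\sum_i\operatorname{var}f_i(X^i)\big|\le16\gamma\sum_i\operatorname{var}f_i(X^i)$;*
3. *$\operatorname{var}F\le2\sum_iE\operatorname{var}(F\mid X^{-i})$.*

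*Proof.* Put $J_{ik}=\|u_{ik}\|_\infty$. Let $h_i(y\mid x^{-i})$ be the conditional density of $X^i$ with respect to $\nu_i$. Changing $x^k$ multiplies $h_i$ by a factor between $e^{-4J_{ik}}$ and $e^{4J_{ik}}$. Since $Eh_i(y\mid X^{-i})=1$, we have $h_i\le e^{4\gamma}\le2$. So the oscillation of $h_i$ in $x^k$ is at most $8J_{ik}$, and we may take $M=4J$. This proves part 3.

The density in part 1 is $E[h_i(y\mid X^{-i})\mid X^j=x]$, whose mean over $x$ is one. By the comparison theorem, it differs from one by at most $8[J(I-4J)^{-1}]_{ij}$. These bounds have row sums at most $8\gamma/(1-4\gamma)\le16\gamma$. Part 2 follows from part 1 by bounding each covariance and using $2st\le s^2+t^2$. ∎

Let the width of $X$ be at most $\gamma\le1/32$. Below, $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. For an array $\psi=(\psi_{ab})_{a\in A,b\in B}$ of bounded centered kernels, write

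$$\|\psi\|_2^2=\sum_{a,b}\|\psi_{ab}\|_2^2,\qquad\Psi=\sum_{a,b}\psi_{ab}(X^a,X^b).$$

Use $\phi$ and $\Phi$ in the same way for the potentials between $A$ and $B$.

Fix a value of $X^C$. For $0\le t\le1$, let $\nu_t$ be the conditional law of $X^{A\cup B}$, reweighted by $e^{(t-1)\Phi}$ and normalized. Under $\nu_0$, the vectors $X^A$ and $X^B$ are independent. Lemma 2 applies to the law of $X$, to each $\nu_t$, and to their conditional laws.

In all these fields, the law of $X^i$ given the other coordinates has $P_i$-density proportional to $\exp(\phi_i+u)$ for some $|u|\le\gamma$. Any two mixtures of such laws are within a factor $e^{4\gamma}\le2$ of each other. This applies to $P_i$, to the marginal $\nu_{t,i}$, and to every conditional law of $X^i$ used below.

*Step 1: variance of a sum of pair terms.* Let $\psi^t_{ab}$ be $\psi_{ab}$ recentered under $\nu_{t,a}\times\nu_{t,b}$, and let $\Psi^t$ be the corresponding sum. The norm of a centered kernel is its distance from the additive functions. Hence the norm of $\psi_{ab}^t$ under $\nu_{t,a}\times\nu_{t,b}$ is comparable to $\|\psi_{ab}\|_2$. Applying part 2 of Lemma 2 for each fixed $y$, we obtain

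$$V_a:=\int E_t\Big[\sum_b\psi^t_{ab}(y,X^b)\Big]^2\nu_{t,a}(dy)\asymp\sum_b\|\psi_{ab}\|_2^2 .$$

We have $E_t\operatorname{var}_t(\Psi^t\mid X^{-a})\le2V_a$, and the symmetric bound holds for $b\in B$. Part 3 thus gives $\operatorname{var}_t\Psi^t\lesssim\|\psi\|_2^2$.

Given $X^B$, the function $\Psi^t$ is additive in $X^A$, and its summand at $a$ has mean zero under $\nu_{t,a}$. Part 2 and the comparability of one-dimensional laws give $E_t\operatorname{var}_t(\Psi^t\mid X^B)\gtrsim\sum_aV_a$. Hence

$$\operatorname{var}_t\Psi^t\asymp\|\psi\|_2^2. \tag{8}$$

*Step 2: the effect of recentering.* Let $m_t=(d\nu_{t,i}/dP_i-1)_{i\in A\cup B}$, an element of $\bigoplus_{i\in A\cup B}\mathcal A_i$. Let $D$ be the self-adjoint operator on this space with kernels $\phi_{ab}$ between $A$ and $B$ and zero blocks elsewhere. Then $\|D\|\le\min(\gamma,\|\phi\|_2)$.

Up to a constant, $\Phi-\Phi^t$ is the additive function with components $Dm_t$. Put $\lambda=\sup_t\|Dm_t\|<\infty$. By Lemma 2 and (8),

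$$\operatorname{sd}_t(\Phi-\Phi^t)\lesssim\lambda,\qquad\operatorname{sd}_t\Phi\lesssim\|\phi\|_2+\lambda .$$

For every $f=(f_i)$ we have $\frac d{dt}\langle m_t,f\rangle=\operatorname{cov}_t(\sum_if_i,\Phi)$. It follows that $\|m_t-m_1\|\lesssim\|\phi\|_2+\lambda$. Part 1 of Lemma 2, applied to the law of $X$, gives $\|m_1\|\le16\gamma$ for almost every value of $X^C$, because $|C|\le1$. Therefore

$$\lambda\lesssim\gamma\|\phi\|_2+\gamma(\|\phi\|_2+\lambda).$$

For $\gamma$ below an absolute constant, we conclude that

$$\operatorname{sd}_t(\Phi-\Phi^t)\lesssim\gamma\|\phi\|_2. \tag{9}$$

*Step 3: interpolation.* Define

$$g_\psi(t)=\sum_{a,b}\int\psi_{ab}\,d(\nu_{t,ab}-\nu_{t,a}\times\nu_{t,b}).$$

Then $g_\psi(0)=0$, and differentiation gives $g_\psi'(t)=\operatorname{cov}_t(\Psi^t,\Phi)$. For small $\gamma$, (8) and (9) yield

$$|g_\psi(1)|\lesssim\|\psi\|_2\|\phi\|_2,\qquad g_\phi(1)\gtrsim\|\phi\|_2^2 .$$

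Let $\Delta_{ab}$ be the difference of the two sides of (5). Averaging $g_\psi(1)$ over $X^C$ gives $\langle\psi,\Delta\rangle_2$. Taking $\psi=\Delta$ and $\psi=\phi$, we obtain

$$\|\Delta\|_2\lesssim\|\phi\|_2,\qquad\langle\phi,\Delta\rangle_2\gtrsim\|\phi\|_2^2. \tag{10}$$

*Step 4: inversion.* The block of $\Theta$ indexed by $A\cup B$ is the inverse of the Schur complement $S$ of $\Upsilon_{CC}=I$ in $\Upsilon$. Since $S_{AB}=\Delta$, we have

$$\Theta_{AB}=-S_{AA}^{-1}\,\Delta\,\Theta_{BB}.$$

Lemma 2 gives $\|\Upsilon-I\|\le16\gamma$. So $S_{AA}^{-1}$ and $\Theta_{BB}$ are within $O(\gamma)$ of the identity in operator norm, and $\|\Theta_{AB}+\Delta\|_2\lesssim\gamma\|\Delta\|_2$. Together with (10), this proves (4) when $\gamma$ is below an absolute constant. ∎

### Proof of Theorem 4

Put $K=G\cap H$ and $L=G\cup H$.

$1\Rightarrow2$. Let $(A,B,C)$ be a thin cut of $K$. An edge $ab$ of $G$ across this cut is not in $H$, so $\|\Theta_{ab}\|_2\le\varepsilon\|\phi_{ab}\|_2$. Since $\varepsilon<\kappa$, inequality (4) forces all potentials across the cut to vanish. Proposition 1 then gives $\Theta_{AB}=0$, so no edge of $H$ crosses either. Thus every thin cut of $K$ is a thin cut of $L$.

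$2\Rightarrow1$. We may assume that $L$ is nonempty. We first construct a field with CI graph $K$ and exact ACI graph $L$. The idea is to send two signs along disjoint paths, so that only the common endpoints hold their product.

For $e\in K$, let $\alpha_e$ be the path consisting of $e$, and let $\beta_e$ be empty. For $e\in L\setminus K$, statement 2 provides two internally disjoint paths $\alpha_e,\beta_e$ in $K$ joining the endpoints of $e$. Put $\pi=1/|L|$ and let $s>0$ be small. To a path with $\ell\ge1$ edges assign the number $\rho>0$ determined by $\pi^{\ell-1}\rho^\ell=s$.

Let $X^i=(T_i,a_i,b_i)\in L\times\{-1,1\}^2$, and put

$$a_i^e=a_i1\{T_i=e\},\qquad b_i^e=b_i1\{T_i=e\},\qquad d_i^e=a_ib_i1\{T_i=e\}.$$

Relative to the uniform law, give $X$ the density

$$w=\prod_{e\in L}\ \prod_{kl\in\alpha_e}\big(1+\rho(\alpha_e)a_k^ea_l^e\big)\prod_{kl\in\beta_e}\big(1+\rho(\beta_e)b_k^eb_l^e\big).$$

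Given the labels $T_i$, the nontrivial factors in the signs $a_i$ form a forest, and so do those in the signs $b_i$. Hence $w$ averages to one over the signs for every choice of labels. It follows that $w$ is a density, the labels are independent and uniform, and each $X^i$ is uniform.

Given the labels, the two systems of signs are independent and symmetric. Two signs in the same system have conditional correlation $\rho^h$ if they are joined by $h$ edges of its forest, and zero if they are not joined.

The space $\mathcal A_i$ is the orthogonal sum of the centered functions of $T_i$ and the spans of the functions $a_i^e,b_i^e,d_i^e$. Each of the latter has variance $\pi$. Between different vertices, the only nonzero correlations are the following.

- If $k,l$ are $h$ steps apart on $\alpha_e$, then $a_k^e$ and $a_l^e$ have correlation $(\pi\rho(\alpha_e))^h$. The same formula holds for $b_k^e,b_l^e$ on $\beta_e$.
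- If $e=uv\in L\setminus K$, then $d_u^e$ and $d_v^e$ have correlation $\pi s^2$.

The matrices in the first item are autoregressive correlation matrices, whose inverses are tridiagonal. So $\Theta$ vanishes off $L$, and

$$\Theta_{uv}=-\frac{s^2}{1-\pi^2s^4}\,d_u^ed_v^e\qquad(e=uv\in L\setminus K). \tag{11}$$

For $e=uv\in K$, the term $a_u^ea_v^e$ gives $\|\Theta_{uv}\|_2\ge\pi s$ and $\|\phi_{uv}\|_2\ge\pi s$. The CI graph is therefore $K$ and the ACI graph is $L$. The width tends to zero with $s$. This proves the exact assertion for $G\subseteq H\subseteq\overline G$.

In general, multiply $w$ by $e^{h'}$ and normalize, where

$$h'=-s^2\sum_{e=uv\in G\setminus H}d_u^ed_v^e .$$

The new field is pairwise with CI graph $G$, and its width still tends to zero.

On our fixed finite state space, the kernel of $\Theta_{ij}$ is a smooth function of the unnormalized log density $h$. Since $\Theta=I-(\Upsilon-I)+O(\|\Upsilon-I\|^2)$, its derivative at $h=0$ is $-\Pi_{ij}$. Here $\Pi_{ij}$ is the orthogonal projection, under the uniform law, on centered kernels in $(x^i,x^j)$. As $\log w\to0$ and $h'=O(s^2)$, continuity of the derivative gives

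$$\Theta_{ij}(\log w+h')=\Theta_{ij}(\log w)-\Pi_{ij}h'+o(s^2).$$

On $G\setminus H$, the second term cancels the leading term of (11). Hence $\|\Theta_{ij}\|_2=o(s^2)$ off $H$. On $H$ we have $\|\Theta_{ij}\|_2\ge(1-o(1))\pi s^2$, and the same lower bound holds for $\|\phi_{ij}\|_2$ on $G$. Take $\tau=\pi s^2/2$ with $s$ sufficiently small. ∎

### Proof of Theorem 5

The inclusion $H\subseteq\overline G$ is necessary by Proposition 1. Suppose a bridge $uv$ of $G$ is missing from $H$. Then $u$ and $v$ lie in different components of $H$, so $\Sigma_{uv}=0$ and $c_{uv}=1$. The Markov property at cut vertices gives $c=\prod_Fc_F$, where the product is over the blocks of $G$. No nontrivial factor contains both $u$ and $v$, contradicting $uv\in G$.

For sufficiency we combine independent components, each consisting of signs located at vertices. The CI graph of such a combination is the union of the CI graphs of its components.

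For each triangle of $G$, take three signs at its vertices with density $1+a_1a_2a_3/2$. They are pairwise independent, and their CI graph is the triangle. For each edge of $G\cap H$, take two symmetric signs with correlation $1/2$. Every edge of a chordal graph is a bridge or lies in a triangle, so these components already have CI graph $G$.

Now let $uv\in H\setminus G$. The vertices $u,v$ lie on a cycle of $G$, which can be triangulated by repeatedly splitting it along chords. Hence there is a chain of triangles $T_1\ni u,\dots,T_r\ni v$ in which consecutive triangles share an edge. Choose a shortest such chain. Its shared edges $e_1,\dots,e_{r-1}$ are distinct and contain neither $u$ nor $v$.

Place new signs $z_0$ at $u$ and $z_r$ at $v$. For $1\le k<r$, place a new sign at each endpoint of $e_k$, and let $z_k$ be their product. Give these signs the density

$$\prod_{k=1}^r(1+z_{k-1}z_k/2).$$

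The $k$th factor involves only $T_k$, so this component has CI graph contained in $G$. Every nonconstant term in the expanded product involves at least two of the $z_k$. Only the term $2^{-r}z_0z_r$ involves fewer than three vertices. Thus, within this component, the only dependence between two vertices is the correlation of $z_0$ and $z_r$.

The combined vector has the bivariate marginals of the edge model of $H$, apart from the values of the nonzero correlations and some additional independent signs. Its ACI graph is therefore $H$. ∎

### Proof of Corollary 3

For a forest, Theorem 5 forces $H=G$. If $G\ne\overline G$, Theorem 4 realizes $H=\overline G$ exactly. If $G=\overline G$ is not a forest, then $G$ is decomposable and has an edge that is not a bridge, and Theorem 5 allows that edge to be omitted. This proves part 1.

In part 2, sufficiency follows from Theorem 1. Necessity follows because Theorem 4 realizes the pair $(G,\overline G)$ exactly, by a pairwise field, for every $G$. ∎
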